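# Universal Inputs in the Presence of Noise: A Reduction to Deterministic Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the inputs, fixed in advance, that allow a quantity to be learned from the noisy response of every linear time-invariant system in a given set. The set and the quantity satisfy a mild regularity condition, which holds in all semialgebraic cases. The process and measurement noise have an unknown law with a bounded second-moment operator. To every infinite input we attach a linear behavior. We prove that the quantity can be estimated consistently if and only if it is determined by noise-free responses to the signals in this behavior. No stability, controllability, stationarity or growth condition is needed. For inputs of length $T$ and systems of fixed dimensions, we show that sub-Gaussian noise is no more harmful to estimation than a deterministic disturbance of energy $O(\log T)$. This order is optimal.

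## I. Introduction

The fundamental lemma of Willems et al. [1] guarantees that a persistently exciting input reveals the finite trajectories of any controllable linear system. Shakouri, van Waarde and Camlibel [2] called an input with this property *universal*, and proved that only persistently exciting inputs have it. They left two problems open: universality for subsets of systems, and universality under process and measurement noise.

Both problems have received attention since. Prior knowledge of controllability and stabilizability is treated in [3]. The work [4] considers general prior knowledge and gives sufficient conditions for a prescribed accuracy under amplitude-bounded noise, extending the robust fundamental lemma [5]. For stochastic noise, finite-sample guarantees are available, for example, under random excitation [6], [7] and for finite sets of systems [8].

Exact conditions for consistent estimation are classical in two settings. For quasi-stationary signals and stable predictors, informativity is decided by the input spectrum [9], [10]. For linear regression with deterministic regressors, the smallest eigenvalue of the information matrix must diverge [11]. State-space models, however, are nonlinear in their parameters. For nonlinear regression, Wu [12] proved that distinct parameters must give responses at infinite $\ell^2$ distance, and obtained sufficiency under further growth and Lipschitz conditions.

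This paper treats the two problems of [2] together:

> *Given a set of systems, which inputs allow a quantity of interest to be learned from noisy data, whichever member of the set generates them?*

Every infinite input $u$ has a *persistent behavior* $\mathfrak U(u)$. It consists of the exact solutions of the linear recurrences that $u$ satisfies up to a finite-energy error. Under the noise and regularity assumptions of Section II, one noisy experiment with $u$ determines exactly the same quantities as noise-free experiments with the members of $\mathfrak U(u)$ (Theorem 5). The systems may be unstable, nonminimal and of unknown order. The input may vanish or explode.

For finite data and sub-Gaussian noise, Theorem 8 compares stochastic identification with set-membership identification under an energy bound. Donoho [13] established such a comparison for linear functionals on convex sets under linear observations. Ours covers every set of systems of a given order and every real function on it. It loses a logarithmic factor in energy, which we show to be unavoidable.

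Section II formulates the problem, and Section III proves the two theorems. Section IV derives consequences for controllable systems, single-input systems, Gaussian noise models and control design. Section V gives examples, and Section VI concludes.

*Notation.* Sequences are defined on $\mathbb Z_+$, and $\sigma$ is the shift $(\sigma a)(t)=a(t+1)$. A vector sequence is said to belong to a space of scalar sequences, such as $\ell^2$, if all its components do. Norms are Euclidean, spectral or $\ell^2$ norms. For finitely supported $g$, let $\langle g,a\rangle=\sum_t g(t)^\top a(t)$. The vector $a_{[0,T-1]}$ stacks $a(0),\dots,a(T-1)$, and $\mathcal H_k(a_{[0,T-1]})$ is its Hankel matrix of depth $k$. A matrix or polynomial is *Schur* if its eigenvalues or roots lie in the open unit disk.

For a matrix $M$, put $\gamma(M)=\min_{\|c\|=1}\|c^\top M\|$. We will use that
$$
\gamma(\mathcal H_1(a_{[0,T-1]}))\to\infty\iff c^\top a\notin\ell^2\ \text{ for all }c\ne0. \tag{1}
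$$
Indeed, the quantity on the left is nondecreasing in $T$. If it is bounded, any limit point $c$ of its minimizers satisfies $c^\top a\in\ell^2$. The other direction is immediate.

## II. Problem Statement

Fix $m,p\in\mathbb N$ and consider
$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+w(t),\\
y(t)&=Cx(t)+Du(t)+v(t),
\end{aligned}\tag{2}
$$
with $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$ and $y(t)\in\mathbb R^p$. Let $\mathcal M_n$ be the space of quadruples $\theta=(A,B,C,D)$, and let $\mathcal M$ be the disjoint union of the spaces $\mathcal M_n$, $n\in\mathbb N$. We call $\theta$ *stable* if $A$ is Schur. The space of its noise-free input-output trajectories of length $L$ is denoted by $\mathfrak B_L(\theta)$.

**Proposition 1** ([1], [2, Thm. 4]). *Let $w=0$, $v=0$ and $1\le L\le T$. The windows of length $L$ of the data span $\mathfrak B_L(\theta)$, for every controllable $\theta\in\mathcal M_n$ and every $x(0)$, if and only if $\mathcal H_{n+L}(u_{[0,T-1]})$ has full row rank.*

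With noise, this rank condition is not enough, even for an unbounded input.

**Example 2.** The input $u(t)=(t+1)^{1/4}$ satisfies no linear recurrence with constant coefficients. Hence it is persistently exciting of any order once $T$ is large. Apply it to the systems with transfer functions $1/z$ and $1/(2z-1)$. The difference $e$ of the outputs satisfies
$$\sigma(2\sigma-1)e=(\sigma-1)u\in\ell^2,$$
so $e\in\ell^2$. Under white Gaussian measurement noise, the two output laws are therefore equivalent by the Cameron–Martin theorem [14]. No estimator is consistent for both systems.

We call the noise $\nu=(w,v)$ *admissible* if there is an $s<\infty$ such that
$$
\mathbb E\,\langle g,\nu\rangle^2\le s^2\|g\|^2\quad\text{for all finitely supported } g. \tag{3}
$$
This includes zero-mean uncorrelated sequences with bounded variances, zero-mean stationary processes with bounded spectral density, deterministic $\ell^2$ disturbances, and sums of these. Neither $s$ nor the law of $\nu$ is known. The initial state is unknown, and may be random and dependent on $\nu$. The input is deterministic.

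Prior knowledge is a set $\Sigma\subseteq\mathcal M$, and the quantity of interest is a function $f:\Sigma\to\mathbb R$. Vector quantities are treated entry by entry. We call $(\Sigma,f)$ *regular* if $\Sigma$ is a countable union of compact sets on each of which $f$ is continuous.

Continuous functions on open or closed sets are regular. By cell decomposition, so is every pair that is semialgebraic in each $\mathcal M_n$. Thus $f$ may be a Markov parameter, the McMillan degree, or the indicator of stability.

**Definition 3.** An input $u:\mathbb Z_+\to\mathbb R^m$ is *universal for $f$ on $\Sigma$* if there are Borel functions $\hat f_T$ such that $\hat f_T(y_{[0,T-1]})\to f(\theta)$ almost surely, for every $\theta\in\Sigma$, every initial state and every admissible noise.

The functions $\hat f_T$ may depend on $u$, $\Sigma$ and $f$. Our goal is to characterize these inputs and their finite-length counterparts.

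## III. Main Results

### A. Inputs of infinite length

Consider the $\mathbb R[z]$-module
$$
\mathfrak K(u)=\{\eta\in\mathbb R[z]^{1\times m}\mid \eta(\sigma)u\in\ell^2\}.
$$

**Definition 4.** The *persistent behavior* of $u$ is
$$
\mathfrak U(u)=\{\bar u:\mathbb Z_+\to\mathbb R^m\mid \eta(\sigma)\bar u=0\text{ for all }\eta\in\mathfrak K(u)\}.
$$
Systems $\theta_1,\dots,\theta_q$ are *indistinguishable on $\mathfrak U(u)$* if, for each $\bar u\in\mathfrak U(u)$, there are initial states for which their noise-free responses to $\bar u$ all coincide.

Since $\mathbb R[z]$ is a principal ideal domain, $\mathfrak U(u)$ is described by at most $m$ difference equations, however irregular $u$ is.

**Theorem 5.** *Let $(\Sigma,f)$ be regular and $u:\mathbb Z_+\to\mathbb R^m$. The following statements are equivalent:*

*(a) $u$ is universal for $f$ on $\Sigma$.*

*(b) $f(\theta)=f(\theta')$ whenever $\theta,\theta'\in\Sigma$ are indistinguishable on $\mathfrak U(u)$.*

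*Moreover, suppose that (b) fails for two systems without eigenvalues on the unit circle. Then no estimator is consistent in probability for all systems in $\Sigma$ and all initial states, even if $w=0$ and $v$ is known to be standard white Gaussian noise.*

Statement (b) says that $f(\theta)$ is determined by one noise-free response to each member of $\mathfrak U(u)$, the initial states being unknown.

The proof rests on two lemmas. The first constructs a space that contains almost all noise paths, but contains no filtered version $\eta(\sigma)u$ of infinite energy. It adapts a familiar fact: the Cameron–Martin space of a centered Gaussian measure is the intersection of its linear subspaces of full measure [14].

**Lemma 6.** *For every input $u$ there is a seminorm $\|\cdot\|_*$ on scalar sequences, with values in $[0,\infty]$, such that $\mathcal N=\{a\mid\|a\|_*<\infty\}$ has the following properties:*

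*(a) $\sigma\mathcal N\subseteq\mathcal N$, and each set $\{a\mid \|a\|_*\le R\}$ is compact for pointwise convergence.*

*(b) Every admissible noise belongs to $\mathcal N$ almost surely. In particular, $\ell^2\subseteq\mathcal N$.*

*(c) $\eta(\sigma)u\in\mathcal N$ if and only if $\eta\in\mathfrak K(u)$.*

*Proof.* Let $\eta_1,\eta_2,\dots$ be a basis, possibly finite or empty, of a vector space complement of $\mathfrak K(u)$ in $\mathbb R[z]^{1\times m}$. Put $a_i=\eta_i(\sigma)u$. No nontrivial finite linear combination of the $a_i$ belongs to $\ell^2$.

For $k\in\mathbb N$, let $I_k$ be the set of basis indices not exceeding $k$. Consider the matrix whose rows are the first $T$ samples of the $a_i$, $i\in I_k$. By (1), it has $\gamma\ge k2^k$ for some $T$. The columns of its pseudoinverse, extended by zeros, are finitely supported sequences $g_{k,i}$ with
$$
\langle g_{k,i},a_j\rangle=\delta_{ij},\qquad \|g_{k,i}\|\le 2^{-k}/k\qquad(i,j\in I_k). \tag{4}
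$$
Let $\mathcal G$ be the family consisting of all $g_{k,i}$ and the unit impulse at time $0$. Then $\sum_{g\in\mathcal G}\|g\|\le2$. Define
$$
\|a\|_*=\sum_{j=0}^\infty 2^{-j}\sum_{g\in\mathcal G}|\langle g,\sigma^ja\rangle| .
$$

(a) We have $\|\sigma a\|_*\le2\|a\|_*$ and $|a(j)|\le2^j\|a\|_*$. As a sum of nonnegative continuous functions, $\|\cdot\|_*$ is lower semicontinuous. Its sublevel sets are thus closed subsets of products of compact intervals.

(b) If $a$ is a component of a noise satisfying (3), then $\mathbb E|\langle g,\sigma^ja\rangle|\le s\|g\|$. Hence $\mathbb E\|a\|_*\le4s$.

(c) The "if" part follows from (b). If $\eta\notin\mathfrak K(u)$, then $\eta(\sigma)u$ differs by an $\ell^2$ sequence from a finite sum $a=\sum_jc_ja_j$ with some $c_i\ne0$. By (4), $\langle g_{k,i},a\rangle=c_i$ for all large $k$. Therefore $\|a\|_*=\infty$. ∎

The second lemma combines the elimination of latent variables with the duality between behaviors and polynomial modules [15], [16].

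**Lemma 7.** *Let $u$ and $\mathcal N$ be as in Lemma 6. For $\theta_1,\dots,\theta_q\in\mathcal M$, the following statements are equivalent:*

*(a) The systems are indistinguishable on $\mathfrak U(u)$.*

*(b) They have a common response to $u$ for some initial states and some noise sequences in $\ell^2$.*

*(c) They have a common response to $u$ for some initial states and some noise sequences in $\mathcal N$.*

*Proof.* For an arbitrary input $\bar u$, stack the equations
$$(\sigma I-A_i)x_i-B_i\bar u=w_i,\qquad y-C_ix_i-D_i\bar u=v_i$$
as $P(\sigma)\xi-W\bar u=\bar\nu$, where $\xi=(x_1,\dots,x_q,y)$. Choose a unimodular polynomial matrix $U$ such that
$$
UP=\begin{bmatrix}P_1\\0\end{bmatrix},\qquad UW=\begin{bmatrix}Q_1\\Q\end{bmatrix}, \tag{5}
$$
with $P_1$ of full row rank. The operator $P_1(\sigma)$ is surjective on sequences. Indeed, the Smith form reduces this claim to nonzero scalar difference equations, which can be solved recursively.

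Let $\mathcal X$ be any linear space of scalar sequences with $\sigma\mathcal X\subseteq\mathcal X$. Both $U(\sigma)$ and $U^{-1}(\sigma)$ preserve membership in $\mathcal X$. Hence
$$
P(\sigma)\xi-W\bar u\in\mathcal X\text{ for some }\xi\iff Q(\sigma)\bar u\in\mathcal X. \tag{6}
$$
Take $\bar u=u$, with $\mathcal X=\ell^2$ or $\mathcal X=\mathcal N$. By Lemma 6(c), each of (b) and (c) holds exactly when all rows of $Q$ belong to $\mathfrak K(u)$.

Taking $\mathcal X=\{0\}$ shows that (a) holds exactly when $Q(\sigma)$ annihilates $\mathfrak U(u)$. It remains to show that no $\eta\notin\mathfrak K(u)$ annihilates $\mathfrak U(u)$.

Choose a linear functional $\lambda$ on $\mathbb R[z]^{1\times m}$ that vanishes on $\mathfrak K(u)$ and has $\lambda(\eta)=1$. Its values on the monomial basis define a sequence $\bar u$ with $(\zeta(\sigma)\bar u)(t)=\lambda(z^t\zeta)$ for all $\zeta$ and $t$. Since $\mathfrak K(u)$ is a module, $\bar u\in\mathfrak U(u)$. However, $(\eta(\sigma)\bar u)(0)=1$. ∎

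The estimator below uses the first member of a chain of compact sets that explains the data. This device is known from worst-case identification [17].

*Proof of Theorem 5.* (a)⇒(b). By Lemma 7, indistinguishable systems $\theta,\theta'$ produce the same output under suitable deterministic $\ell^2$ noises, which are admissible. On this output, $\hat f_T$ converges to both $f(\theta)$ and $f(\theta')$.

(b)⇒(a). Write $\Sigma$ as an increasing union of compact sets $\Sigma_R$, $R\in\mathbb N$, on each of which $f$ is continuous. This is possible because continuity on finitely many closed sets implies continuity on their union. Extend $\|\cdot\|_*$ to vector sequences by summing over components, and put
$$
\Omega_R=\{(\theta,x_0,\nu)\mid\theta\in\Sigma_R,\ \|x_0\|\le R,\ \|\nu\|_*\le R\}.
$$
The set $\Sigma_R$ meets only finitely many $\mathcal M_n$, so $\Omega_R$ is compact by Lemma 6(a). Each output sample is a continuous function on $\Omega_R$.

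Let $\Omega_{R,T}$ be the compact set of triples in $\Omega_R$ that reproduce the observed $y_{[0,T-1]}$. Let $R_T$ be the least $R$ for which this set is nonempty, and define
$$
\hat f_T=\min\{f(\theta')\mid(\theta',x_0',\nu')\in\Omega_{R_T,T}\}.
$$
Put $\hat f_T=0$ if there is no such $R$. This function is Borel, because for every $R$ and $c$ the data generated by the triples in $\Omega_R$ with $f(\theta')\le c$ form a compact set.

By Lemma 6(b), the true triple $(\theta,x(0),\nu)$ almost surely lies in some $\Omega_{R_0}$. Then $R_T$ is nondecreasing and at most $R_0$, so it eventually equals a constant $R_*$. The nonempty compact sets $\Omega_{R_*,T}$ decrease to a nonempty set, and $\hat f_T$ converges to the minimum of $f$ over that set.

Every triple $(\theta',x_0',\nu')$ in that set reproduces the entire output. Since $\nu,\nu'\in\mathcal N$, Lemma 7 shows that $\theta$ and $\theta'$ are indistinguishable on $\mathfrak U(u)$. Thus $f(\theta')=f(\theta)$, and $\hat f_T\to f(\theta)$.

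For the last assertion, let $y$ be a common response of the two systems as in Lemma 7(b). Since $A$ has no eigenvalue on the unit circle, the equation $\sigma\tilde x=A\tilde x+w$ has a solution $\tilde x\in\ell^2$. It is found by solving the stable part forward and the antistable part backward in time. Then $x-\tilde x$ is a noise-free state trajectory whose output differs from $y$ by an $\ell^2$ sequence.

The same holds for $\theta'$, so the systems have noise-free responses to $u$ whose difference is in $\ell^2$. After standard white Gaussian noise is added, their laws are equivalent. An estimator cannot converge in probability to different constants under equivalent laws. ∎

### B. Inputs of finite length

Now fix $n$, $T$, an input $u_{[0,T-1]}$ and a known noise level $s>0$. In this subsection, $y$ and $\nu$ denote the stacked vectors of the first $T$ samples. We assume that the noise is sub-Gaussian:
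$$
\mathbb P(|g^\top\nu|>b)\le2e^{-b^2/(2s^2)}\quad\text{for all }\|g\|=1,\ b\ge0. \tag{7}
$$
This holds for zero-mean Gaussian noise with covariance at most $s^2I$, and for deterministic $\nu$ with $\|\nu\|\le s$.

Let $\Sigma\subseteq\mathcal M_n$ and $f:\Sigma\to\mathbb R$ be arbitrary. We call the input *$(\varepsilon,\delta)$-universal* if some Borel function $\hat f$ satisfies
$$\mathbb P(|\hat f(y)-f(\theta)|>\varepsilon)\le\delta$$
for every $\theta\in\Sigma$, every initial state and every noise obeying (7).

Let $d(\theta,\theta')$ be the least value of $(\|\nu\|^2+\|\nu'\|^2)^{1/2}$ for which $\theta$ and $\theta'$, with free initial states, produce the same $y$. Define
$$
\omega(r)=\sup\{|f(\theta)-f(\theta')|\mid\theta,\theta'\in\Sigma,\ d(\theta,\theta')\le r\}.
$$
This deterministic quantity is the worst-case ambiguity in $f$ caused by disturbances of total energy $r^2$.

**Theorem 8.** *Let $\Sigma\subseteq\mathcal M_n$, $f:\Sigma\to\mathbb R$, $\varepsilon\ge0$ and $\delta\in(0,1)$. Put $k=(n+m)(n+p)$ and*
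$$
\Lambda=\sqrt{k\log(kT)+\log(1/\delta)} .
$$
*The input $u_{[0,T-1]}$ is $(\varepsilon,\delta)$-universal if $\omega(21s\Lambda)\le2\varepsilon$, and only if $\omega(s)\le2\varepsilon$.*

White noise has energy of order $s^2T$. For fixed dimensions and confidence, Theorem 8 allows it to be treated as a disturbance of energy of order $s^2\log T$. The constant does not depend on the input, or on the norms or eigenvalues of the system matrices.

The proof builds a confidence set from pairwise tests, in the manner of Le Cam and Birgé [18]. It also uses Warren's theorem in the following form [19, Cor. 2.1]: $S$ real polynomials of degree at most $E\ge1$ in $q$ variables realize at most $(8eES)^q$ sign patterns in $\{-,0,+\}^S$.

*Proof.* If $\omega(s)>2\varepsilon$, then two systems with $|f(\theta)-f(\theta')|>2\varepsilon$ produce the same data under deterministic noises satisfying (7). This proves the "only if" part. We prove the "if" part in three steps, with $r=21s\Lambda$ and $N=(n+p)T$.

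*Step 1: one test for each pair.* Write (2) as
$$y=O_\theta x(0)+h_\theta+F_\theta\nu .$$
The entries of $O_\theta$, $h_\theta$ and $F_\theta$ are polynomials of degree at most $T$ in the $k$ entries of $\theta$. The measurement noise term gives $F_\theta F_\theta^\top\succeq I$. For $\theta,\theta'\in\mathcal M_n$, put
$$
V=F_\theta F_\theta^\top+F_{\theta'}F_{\theta'}^\top,\qquad O=[\,O_\theta\ \ O_{\theta'}],\qquad h=h_\theta-h_{\theta'} .
$$
Then $d=d(\theta,\theta')$ satisfies $d^2=\min_\xi(h-O\xi)^\top V^{-1}(h-O\xi)$. For a minimizer $\xi$, let
$$\mu=\mu(\theta,\theta')=V^{-1}(h-O\xi)/d,$$
with $\mu=0$ if $d=0$. The normal equations give
$$
\mu^\top O=0,\qquad\mu^\top h=d,\qquad\mu^\top V\mu\le1. \tag{8}
$$
In particular, $\|\mu\|\le\|F_\theta^\top\mu\|\le1$. Also, $\mu(\theta',\theta)=-\mu(\theta,\theta')$. A singular value decomposition of $V^{-1/2}O$ shows that
$$
d\,\mu=\lim_{\tau\to\infty}(V+\tau OO^\top)^{-1}h. \tag{9}
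$$

*Step 2: the estimator.* Round $y$ to a point $\hat y$ of a fixed grid, with $\|\hat y-y\|\le s$. Define
$$
\mathcal C=\{\theta\in\Sigma\mid|\mu(\theta,\theta')^\top(\hat y-h_\theta)|\le r/2\text{ for all }\theta'\in\mathcal M_n\}.
$$
If $\theta,\theta'\in\mathcal C$, then (8) gives
$$d(\theta,\theta')=\mu^\top(\hat y-h_{\theta'})-\mu^\top(\hat y-h_\theta)\le r.$$
Hence $f(\mathcal C)$ lies in an interval of length at most $2\varepsilon$. Let $\hat f$ be the midpoint of the smallest such closed interval, or $0$ if $\mathcal C$ is empty. It depends only on $\hat y$, so it is Borel. It suffices to show that the true system lies in $\mathcal C$ with probability at least $1-\delta$.

*Step 3: the true system passes all tests.* Fix the true $\theta$. By (8), $\mu^\top(y-h_\theta)=g^\top\nu$, where $g=F_\theta^\top\mu$ has norm at most one. If $g\neq0$, then by (9) its direction is a limit of directions of the vectors
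$$
\phi(\theta',\tau)=F_\theta^\top\operatorname{adj}(V+\tau OO^\top)\,h\in\mathbb R^N .
$$
The map $\phi$ is polynomial in $k+1$ variables, of degree at most $3pT^2$.

We cover its directions by small balls. Consider the polynomials
$$N\phi_i-l\phi_j,\qquad 1\le i,j\le N,\quad l\in\{-N,\dots,N\}.$$
There are at most $3N^3$ of them. Since $N\le kT$ and $k\ge4$, the number of their sign patterns is at most
$$(72e\,pT^2N^3)^{k+1}\le(kT)^{9(k+1)}.$$

Suppose that two nonzero values $\phi,\tilde\phi$ have the same pattern. The cases $l=0,\pm N$ show that both have an entry of largest modulus at the same index $j$, with the same sign. The remaining cases show that the entries of $\phi/|\phi_j|$ and $\tilde\phi/|\tilde\phi_j|$ differ by at most $1/N$. Both vectors have norm at least one, and projection onto the unit ball is nonexpansive. Thus their directions differ by at most $N^{-1/2}$.

Choose one direction for each pattern realized by a nonzero value of $\phi$, and add the $N$ coordinate vectors. This gives at most $\tfrac12(kT)^{12k}$ unit vectors. By (7), their inner products with $\nu$ all have modulus at most $5s\Lambda$, except with probability at most
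$$(kT)^{12k}e^{-25\Lambda^2/2}\le\delta.$$
Outside this exceptional event, $\|\nu\|\le5s\Lambda\sqrt N$. Consequently $|g^\top\nu|\le10s\Lambda$ for every $\theta'$. Rounding changes each test statistic by at most $s\le s\Lambda/2$. Therefore $\theta\in\mathcal C$. ∎

The logarithm cannot be removed, even for white Gaussian measurement noise. The proof uses the standard mixture bound for signal detection [20].

**Proposition 9.** *Let $n=2$, $m=p=1$ and $T=4J+4$ for an integer $J\ge2$. There are an input, a finite set $\Sigma$ and a function $f:\Sigma\to\{0,1\}$ such that $\omega(r)=0$ for $0\le r<s\sqrt{(\log J)/6}$, but the input is not $(\varepsilon,1/4)$-universal for any $\varepsilon<1/2$. This failure already occurs for $x(0)=0$, $w=0$ and white Gaussian $v$ of variance $s^2$.*

*Proof.* Put $M=T/2$ and $\Sigma=\{\theta_0,\dots,\theta_J\}$. Let $\theta_0$ be the zero quadruple, with $f(\theta_0)=0$. For $j\ge1$, let $f(\theta_j)=1$ and let $\theta_j$ have $A$ equal to the rotation by $2\pi j/M$, with $B=[1\ \ 0]^\top$, $C=[1/T\ \ 0]$ and $D=0$.

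Apply an impulse at time $M-1$. The zero-state response $h_j$ of $\theta_j$ vanishes for $t<M$ and is proportional to $\cos(2\pi jt/M)$ for $M\le t<T$. The $h_j$ are orthogonal and have equal norms. Scale the impulse so that $\|h_j\|^2=s^2\log J$.

Let $\mu(t)=-h_j(t+M)$ for $t<M$, and $\mu(t)=h_j(t)$ for $t\ge M$. Free responses of $\theta_j$ have period $M$, so they are orthogonal to $\mu$. Moreover,
$$\mu^\top h_j=\|h_j\|^2,\qquad\|\mu\|=\sqrt2\,\|h_j\|,\qquad\|F_{\theta_j}\|^2+\|F_{\theta_0}\|^2\le3.$$
The Cauchy–Schwarz inequality gives $d(\theta_0,\theta_j)\ge\|h_j\|/\sqrt6$, which proves the claim about $\omega$.

By orthogonality, the $\chi^2$ divergence of the uniform mixture of the Gaussian laws with means $h_j$ from the law with mean zero equals
$$(e^{\|h_1\|^2/s^2}-1)/J<1.$$
Their total variation distance is thus less than $1/2$. Every test of $f=0$ against $f=1$ therefore errs with probability greater than $1/4$ for some member of $\Sigma$. ∎

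To compare the two theorems, fix an infinite input. Then $d(\theta,\theta')$ stays bounded as $T\to\infty$ exactly when $\theta,\theta'$ are indistinguishable on $\mathfrak U(u)$. One direction is Lemma 7(b). For the other, (5) expresses $Q(\sigma)u$ as a fixed polynomial filter of the noises, so a bound on $d$ gives $Q(\sigma)u\in\ell^2$.

Thus a separation of order $\sqrt{\log T}$ may be needed at a given horizon, whereas arbitrarily slow divergence suffices for consistency. In particular, Theorem 5 does not follow by passing to the limit in Theorem 8.

## IV. Discussion and Further Results

### A. Controllable systems

Theorem 5 gives the following noisy counterpart of Proposition 1. We identify $\mathfrak B_L(\theta)$ with its orthogonal projector, which is a semialgebraic function of $\theta$.

**Corollary 10.** *Let $1\le L\le n+1$. An input $u$ is universal for $\mathfrak B_L$ on the controllable systems in $\mathcal M_n$ if and only if*
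$$
\gamma(\mathcal H_{n+L}(u_{[0,T-1]}))\to\infty. \tag{10}
$$
*Necessity holds already under standard white Gaussian measurement noise.*

*Proof.* By (1), condition (10) says that $\mathfrak K(u)$ has no nonzero element of degree less than $n+L$.

Assume this, and let the controllable systems $\theta,\theta'$ be indistinguishable on $\mathfrak U(u)$. Take a linear law satisfied by $\mathfrak B_L(\theta')$. Substituting the equations of $\theta$ turns it into $\alpha^\top x+\beta(\sigma)\bar u=0$, where $\alpha\in\mathbb R^n$ and $\deg\beta<L$. This holds along the common response to each $\bar u\in\mathfrak U(u)$.

Applying $\chi_A(\sigma)$, where $\chi_A$ is the characteristic polynomial of $A$, shows that
$$
\alpha^\top\operatorname{adj}(zI-A)B+\chi_A(z)\beta(z)
$$
annihilates $\mathfrak U(u)$. By the proof of Lemma 7, it belongs to $\mathfrak K(u)$. Its degree is less than $n+L$, so it is zero.

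Hence the strictly proper function $\alpha^\top(zI-A)^{-1}B$ equals the polynomial $-\beta$, and both vanish. Controllability gives $\alpha=0$, so the law holds on $\mathfrak B_L(\theta)$. By symmetry, $\mathfrak B_L(\theta)=\mathfrak B_L(\theta')$, and Theorem 5 applies.

Conversely, let $0\ne\eta\in\mathfrak K(u)$ have degree less than $n+L$. Choose coprime monic Schur polynomials $a,a'$ of degrees $n$ and $L-1$. Partial fractions give
$$\eta/(aa')=b/a-b'/a',$$
with both terms proper. Take minimal realizations of $b/a$ and $b'/a'$ for the first output, and set the other outputs to zero. Append controllable, unobservable, stable modes with new distinct eigenvalues to obtain controllable stable systems $\theta,\theta'\in\mathcal M_n$.

The difference $e$ of their first outputs satisfies $(aa')(\sigma)e=\eta(\sigma)u\in\ell^2$. Hence $e\in\ell^2$, and the systems are indistinguishable by Lemma 7. The law $a'(\sigma)y_1=b'(\sigma)u$ holds on $\mathfrak B_L(\theta')$. It fails on $\mathfrak B_L(\theta)$, because $b/a\neq b'/a'$. Theorem 5 completes the proof. ∎

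### B. Single-input case

For stable systems with one input, indistinguishability is an interpolation condition. When $m=1$, the module $\mathfrak K(u)$ is an ideal. Let $\kappa$ be its generator, taken monic or zero.

**Proposition 11.** *Let $m=1$, and let $\theta,\theta'$ be stable with transfer matrices $G,G'$.*

*(a) If $\kappa=0$, the systems are indistinguishable on $\mathfrak U(u)$ if and only if $G=G'$.*

*(b) If $\kappa\ne0$, all its roots have modulus at least one. The systems are then indistinguishable on $\mathfrak U(u)$ if and only if $G-G'$ vanishes at these roots, counting multiplicities.*

*Proof.* For a Schur polynomial $\chi$, we have $\chi(\sigma)a\in\ell^2$ if and only if $a\in\ell^2$. Hence a nonzero $\kappa$ has no nonconstant Schur factor.

For stable systems, initial states and $\ell^2$ noises change the output only by $\ell^2$ sequences. So Lemma 7(b) holds exactly when the difference $e$ of the noise-free outputs is in $\ell^2$. With $\chi=\chi_A\chi_{A'}$, we have $\chi(\sigma)e=[\chi(G-G')](\sigma)u$. Thus $e\in\ell^2$ exactly when $\kappa$ divides every entry of $\chi(G-G')$. Both claims follow. ∎

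The roots of $\kappa$ play the role that spectral lines play for quasi-stationary inputs [9]. They may be repeated or lie outside the unit circle.

### C. Prior knowledge of the noise spectrum

In structures such as ARX and ARMAX, the noise spectrum itself carries information about the system. For stable systems with Gaussian noise, this information can be accounted for exactly.

Let $w=0$, and let $v$ be a zero-mean stationary Gaussian process with a continuous, positive definite spectral density $\Phi$. This process may include the stationary effect of process noise. Prior knowledge is now a set $\Sigma$ of pairs $(\theta,\Phi)$, with the supremum norm on $\Phi$. Regularity and universality are defined as before, using these noise laws.

**Proposition 12.** *Let $(\Sigma,f)$ be regular, with all systems stable. Then $u$ is universal if and only if $f(\theta,\Phi)=f(\theta',\Phi)$ whenever both pairs lie in $\Sigma$ and $\theta,\theta'$ are indistinguishable on $\mathfrak U(u)$.*

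*Proof.* From zero initial states, two such pairs give Gaussian outputs whose means differ by an $\ell^2$ sequence. Their common covariance operator is bounded and boundedly invertible. The laws are therefore equivalent, which proves necessity.

For sufficiency, let $\Gamma_\Phi$ be the autocovariance associated with $\Phi$. In the definition of $\Omega_R$, replace $\theta$ by $(\theta,\Phi)$, set $w=0$, and add the closed constraints
$$
\Big\|\frac1M\sum_{t<M}v(t+j)v(t)^\top-\Gamma_\Phi(j)\Big\|\le R(j+1)M^{-1/4}\qquad(j\ge0,\ M\ge1). \tag{11}
$$
For the true noise, each entry of the matrix in (11) is a centered Gaussian quadratic form with variance $O(1/M)$, uniformly in $j$. By equivalence of moments for Gaussian polynomials [14], its eighth moment is $O(M^{-4})$. The constraint indexed by $(j,M)$ thus fails with probability $O(R^{-8}(j+1)^{-8}M^{-2})$. Summing shows that, almost surely, (11) holds for some $R$.

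Suppose that two elements of these sets produce the same infinite output. Their systems are indistinguishable by Lemma 7, and stability gives $v-v'\in\ell^2$. By (11) and the Cauchy–Schwarz inequality, $\Gamma_\Phi=\Gamma_{\Phi'}$. The values of $f$ therefore agree, and the rest of the proof of Theorem 5 applies. ∎

### D. Control without identification

Let $\mathcal O_1,\mathcal O_2,\dots$ be open subsets of $\mathcal M$. For example, $\mathcal O_j$ may consist of the systems stabilized by the $j$th controller in a countable list.

**Proposition 13.** *Let $\Sigma\subseteq\mathcal M$ be a countable union of compact sets. Suppose that every compact $\mathcal S\subseteq\Sigma$ whose finite subsets are indistinguishable on $\mathfrak U(u)$ lies in some $\mathcal O_j$. Then there are Borel rules $j_T(y_{[0,T-1]})$ such that, for every $\theta\in\Sigma$, initial state and admissible noise, almost surely $\theta\in\mathcal O_{j_T}$ for all large $T$.*

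*Conversely, if such rules exist, every finite subset of $\Sigma$ that is indistinguishable on $\mathfrak U(u)$ lies in some $\mathcal O_j$.*

*Proof.* Let $\mathcal S_{R,T}$ be the projection of $\Omega_{R,T}$ onto $\Sigma$. Choose the largest $R\le T$ for which $\mathcal S_{R,T}$ lies in some $\mathcal O_j$, and let $j_T$ be the least such $j$. Put $j_T=1$ if there is none. The data for which $\mathcal S_{R,T}\not\subseteq\mathcal O_j$ form a compact set, so this rule is Borel.

Almost surely, the true triple lies in some $\Omega_{R_0}$. By compactness, the sets $\mathcal S_{R_0,T}$ decrease to the projection of $\bigcap_T\Omega_{R_0,T}$. By Lemma 7 and the hypothesis, this compact set lies in some $\mathcal O_j$. So does $\mathcal S_{R_0,T}$ for large $T$. The rule then chooses $R\ge R_0$, and $\theta\in\mathcal S_{R,T}\subseteq\mathcal O_{j_T}$.

For the converse, apply the rules to the common response given by Lemma 7(b). ∎

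## V. Examples

**Example 14.** Let $u(t)=(t+1)^\alpha$ with $\alpha\in\mathbb R$. Then $(\sigma-1)^ju\in\ell^2$ exactly when $j>\alpha+\tfrac12$. Hence $\kappa=(z-1)^j$, where $j$ is the least nonnegative integer with this property.

Consider the systems $x(t+1)=ax(t)+bu(t)+w(t)$, $y=x+v$, with $|a|<1$ and $b\ne0$. At $z=1$, the transfer function has value $b/(1-a)$ and derivative $-b/(1-a)^2$. Theorem 5 and Proposition 11 give the following classification of regular quantities.

| Exponent | $\mathfrak U(u)$ | Consistently estimable |
|---|---|---|
| $\alpha<-1/2$ | $\{0\}$ | constants only |
| $-1/2\le\alpha<1/2$ | constant signals | functions of $b/(1-a)$ |
| $\alpha\ge1/2$ | contains all ramps | all, including $a$ and $b$ |

**Example 15.** Let $u_1(j^2)=j^{-1/2}$ for $j\in\mathbb N$, and let $u_1$ vanish elsewhere. The gaps between the impulses grow and $\sum_j1/j=\infty$, so $\mathfrak K(u_1)=\{0\}$. Put $u_2(t)=u_1(t+1)+1/(t+1)$. Then $\mathfrak K(u)$ is generated by $[\,z\ \ {-1}\,]$, and
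$$\mathfrak U(u)=\{\bar u\mid\bar u_2=\sigma\bar u_1\}.$$
In particular, (10) fails even for $n=L=1$.

Now take the prior knowledge of [4, Ex. 8], with noisy measurements of the state:
$$x(t+1)=ax(t)+b_1u_1(t)+b_2u_2(t)+w(t),\qquad y=x+v,\qquad b_1+ab_2\ne0.$$
Since $\bar u_1$ is free, indistinguishable systems have the same rational function $(b_1+b_2z)/(z-a)$. The prior knowledge excludes cancellation, so this function determines $(a,b_1,b_2)$. By Theorem 5, the input is universal for all three parameters. This holds although the input tends to zero and $a$ may be any real number.

## VI. Conclusions

For regular prior knowledge and admissible noise, an input allows a quantity to be estimated consistently exactly when noise-free experiments with its persistent behavior determine that quantity. For finite data, sub-Gaussian noise reduces to an energy bound at a cost that is logarithmic in the horizon, and this order is sharp.

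These results describe what the data determine. The estimators in the proofs are not claimed to be computationally efficient, and tractable versions for structured prior knowledge remain to be found. Two further problems are to extend Proposition 12 to unstable systems, and to close the gap between finite and compact sets in Proposition 13.
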